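\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calX}{\mathcal{X}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Koopman Rate-Bias Theorem\\
for the Chemical Master Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the theorem of Dendukuri and Petzold on the bias of
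reaction rates inferred from the logarithm of a projected Koopman operator.
The theorem expresses the leading bias at every closure depth through a
Bernoulli number. We factor the logarithm as $\log(1+w)=w\,\ell(w)$ and use a
one-line induction to move the projection outside $\ell$. The Bernoulli
numbers then come from the scalar identity $\ell(e^z-1)=z/(e^z-1)$. The proof
needs no block expansion and no enumeration of matrix products. Factoring once
more gives the next coefficient at even depth, where the Bernoulli term of the
theorem vanishes.
\end{abstract}

\noindent\textbf{Key words.} Koopman operator, chemical master equation,
matrix logarithm, Krylov subspace, Bernoulli numbers

\smallskip
\noindent\textbf{MSC codes.} 65F60, 37M25, 92C42, 60J27

% =============================================================================
\section{Introduction}
\label{sec:intro}
% =============================================================================

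Copy numbers in a well-mixed reaction network form a Markov jump process whose
law solves the Chemical Master Equation (CME)~\cite{gillespie1992}. When there
are finitely many states, this equation is the linear system
\[
 \frac{d}{dt}p(t)=\calA^\top p(t),
\]
and the Koopman generator $\calA$ depends linearly on the vector $c$ of
reaction rates. We study the systematic error of an estimator that infers $c$
from states observed a time $h$ apart.

The estimator works in a small space $\calF$ of functions of the state, called
observables. Extended dynamic mode decomposition (EDMD) fits their evolution
over one interval by least squares~\cite{williams2015}. With unlimited data,
the calculation becomes
\begin{equation}\label{eq:estimator}
\begin{aligned}
 \bK_h&=Pe^{h\calA}|_{\calF}&&\text{(projected evolution)},\\
 \bA_h&=h^{-1}\log\bK_h&&\text{(inferred generator)},\\
 c_h&=\calR(\bA_h)&&\text{(inferred rates)}.
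\end{aligned}
\end{equation}
Here $P$ is the orthogonal projection onto $\calF$, and $\calR$ reads the rates
from the action of a generator on the species counts $x_s$. Taking a logarithm
does not commute with projection, so $c_h\ne c$ in general.

Mauroy and Gon\c{c}alves use the logarithm of an EDMD matrix to identify
nonlinear vector fields~\cite{mauroy2020}. Dendukuri and Petzold develop
\eqref{eq:estimator} for reaction networks and determine its
bias~\cite[Theorem~5.4]{dendukuri2026}. If $\calF$ contains
$x_s,\calA x_s,\ldots,\calA^rx_s$, the bias is $O(h^{r+1})$, with a coefficient
proportional to the Bernoulli number $B_{r+1}$. Their proof, the only earlier
one we know, expands $\bK_h$ in blocks and substitutes the result into the
logarithm series. It then sorts the noncommuting products according to whether
they can contribute to a species row. The coefficient of the surviving product
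is taken from a generating function that is stated without derivation. Our
proof replaces all of these steps by one factorization and one induction.

The induction comes from the theory of Krylov methods. Saad shows that
compression to a Krylov space reproduces the action of low-degree matrix
polynomials on the starting vector~\cite{saad1992}. Kressner and Oehme record
the same property for any subspace that contains the Krylov
space~\cite[Lemma~2.1]{kressner2026}. We apply their argument to the increment
$D=e^{h\calA}-I$ in place of the generator. The powers $D^nx_s$ need not lie in
$\calF$, but each of them lies within $O(h^{r+1})$ of it, and this is enough.

The factorization uses $\ell(w)=w^{-1}\log(1+w)$. The inferred and true
generators act on a species count by
\[
 h\bA_hx_s=PD\,\ell(PD)x_s,\qquad h\calA x_s=PD\,\ell(D)x_s.
\]
The induction replaces $\ell(PD)$ by $P\ell(D)$. The leading bias therefore
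comes from the component of $\ell(D)x_s$ outside $\calF$. As in the classical
operator derivation of the Euler--Maclaurin formula, $\ell(D)$ is the Bernoulli
generating function evaluated at $h\calA$.

We prove the theorem at every depth, including its coefficient, its parity and
sharpness statements, and a remainder bound on the whole stated range of $h$.
A corollary supplies the next coefficient at even depth. No result
of~\cite{dendukuri2026} is used in the proofs. As in that paper, the state
space is finite, the reactions are known, and the selected species identify
the rates.

% =============================================================================
\section{Reaction Networks and the Rate Estimator}
\label{sec:setting}
% =============================================================================

This section fixes the model and the notation of~\cite{dendukuri2026}. The
proof works with operators, while the theorem is stated with matrix blocks, so
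we also record how to pass between them.

\subsection{Koopman generator and rate extraction}

Let $\calX\subset\mathbb N_0^N$ be a finite set of copy-number vectors that no
enabled reaction can leave. Reaction $k$ changes the state by $\bzeta_k$ and
fires at rate $c_k\phi_k(\bx)$, where $\phi_k$ is a known mass-action monomial.
On functions $f:\calX\to\mathbb R$, the Koopman generator is
\[
 (\calA f)(\bx)=\sum_{k=1}^M c_k\phi_k(\bx)
 \bigl[f(\bx+\bzeta_k)-f(\bx)\bigr].
\]
In particular, $\calA x_s=\sum_k\zeta_{s,k}c_k\phi_k$ is linear in the rates.

The space $\calF$ contains the constant, the selected species counts, and the
monomials $\phi_k$. The \emph{extraction map} $\calR$ is a fixed linear map
from operators $T$ on $\calF$ to $\mathbb R^M$. It depends only on the
functions $Tx_s$ for the selected species, and it satisfies
$\calR(P\calA|_{\calF})=c$. We use no other property of $\calR$.

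\subsection{Projection and block notation}

Fix a measure $\mu$ of full support on $\calX$, independent of $h$. Norms and
orthogonality refer to $L^2(\mu)$. Let $P$ be the orthogonal projection onto
$\calF$, and let $Q=I-P$. In orthonormal bases of $\calF$ and $\calF^\perp$,
with coefficients stored as rows, $\calA$ has the matrix
\[
 \bA_{\rm full}=
 \begin{bmatrix}\bA_{JJ}&\bA_{JJ'}\\ \bA_{J'J}&\bA_{J'J'}\end{bmatrix},
 \qquad \|\bA_{\rm full}\|=\|\calA\|.
\]
Thus $P\calA$ and $Q\calA$ multiply the row of a function in $\calF$ on the
right by $\bA_{JJ}$ and $\bA_{JJ'}$, respectively. On $\calF^\perp$, the
corresponding factors are $\bA_{J'J}$ and $\bA_{J'J'}$. We identify an operator
on $\calF$ with its matrix, and we define $c_h$ by \eqref{eq:estimator} with
the principal logarithm.

% =============================================================================
\section{Finding the Finite-Time Bias by Factoring the Logarithm}
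\label{sec:bias}
% =============================================================================

We write both generators as functions of the increment
\[
 D=e^{h\calA}-I=h\calA+O(h^2).
\]
Let
\begin{equation}\label{eq:scalar}
 \ell(w)=\frac{\log(1+w)}{w}=\sum_{n\ge0}\frac{(-w)^n}{n+1},
 \qquad
 b(z)=\ell(e^z-1)=\frac{z}{e^z-1}=\sum_{n\ge0}\frac{B_n}{n!}z^n.
\end{equation}
If $h\|\calA\|<\log2$, then $\|PD\|\le\|D\|\le e^{h\|\calA\|}-1<1$. Since
$\bK_h=I+PD$ on $\calF$, the convergent power series give
\begin{equation}\label{eq:factor}
 \log\bK_h=PD\,\ell(PD)|_{\calF},\qquad
 h\calA=D\,\ell(D),\qquad
 \ell(D)=b(h\calA).
\end{equation}

\subsection{Closure and projected power series}

\begin{defn}[Closure depth]\label{def:depth}
The space $\calF$ has \emph{closure depth $r$} on an observable $f$ if
$f,\calA f,\ldots,\calA^rf\in\calF$.
\end{defn}

\begin{lemma}[Moving the projection]\label{lem:move}
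Let $\calF$ have closure depth $r$ on $f$, and let $g(z)=\sum_n g_nz^n$ be
analytic at zero. As $h\to0$,
\begin{align}
 Q\,g(h\calA)f&=g_{r+1}h^{r+1}Q\calA^{r+1}f+O(h^{r+2}),\label{eq:outside}\\
 g(PD)f&=P\,g(D)f+O(h^{r+2}).\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
The projection $Q$ annihilates $f,\ldots,\calA^rf$, which gives
\eqref{eq:outside}. In particular, $QD^nf=O(h^{r+1})$ for each $n$. Hence
\[
 PD\,(PD^nf)=PD^{n+1}f-PD\,(QD^nf)=PD^{n+1}f+O(h^{r+2}).
\]
Starting from $f=Pf$, induction gives $(PD)^nf=PD^nf+O(h^{r+2})$ for each $n$.
This proves \eqref{eq:move}, because the terms of degree at least $r+2$ in $g$
contribute $O(h^{r+2})$ to each side.
\end{proof}

\subsection{Bias order at finite depth}

The following statement is Theorem~5.4 of~\cite{dendukuri2026}.

\begin{theorem}[Dendukuri--Petzold rate bias]\label{thm:bias}
In the setting of Section~\ref{sec:setting}, let $\calF$ have closure depth
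$r\ge1$ on every selected species. For $0<h\|\bA_{\rm full}\|<\log2$,
\begin{equation}\label{eq:bias}
 c_h-c=-\frac{B_{r+1}}{(r+1)!}\,h^{r+1}\,
 \calR(\bA_{JJ}^r\bA_{JJ'}\bA_{J'J})+O(h^{r+2}),
\end{equation}
with a remainder constant independent of $h$. The bias is therefore
$O(h^{r+1})$ for odd $r$ and $O(h^{r+2})$ for even $r$. When $r$ is odd, its
order equals $r+1$ precisely when
$\calR(\bA_{JJ}^r\bA_{JJ'}\bA_{J'J})\ne0$.
\end{theorem}

\begin{proof}
Let $f$ be a selected species count. Since $\calA f\in\calF$, we have
$h\calA f=PD\,\ell(D)f$. We use \eqref{eq:factor}, \eqref{eq:move}, and
\eqref{eq:outside} in turn, together with $PD=hP\calA+O(h^2)$, to obtain
\begin{equation}\label{eq:chain}
\begin{aligned}
 (\log\bK_h)f-h\calA f
 &=PD\,\bigl[\ell(PD)-\ell(D)\bigr]f\\
 &=-PD\,Q\,b(h\calA)f+O(h^{r+3})\\
 &=-\frac{B_{r+1}}{(r+1)!}\,h^{r+2}\,P\calA Q\calA^{r+1}f+O(h^{r+3}).
\end{aligned}
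\end{equation}
Closure gives $\calA^rf=(P\calA)^rf$. If $f$ has row $u$, then
$P\calA Q\calA^{r+1}f$ therefore has row $u\bA_{JJ}^r\bA_{JJ'}\bA_{J'J}$. We
divide by $h$ and apply $\calR$ to obtain \eqref{eq:bias} as $h\to0$.

The same bound holds on the whole stated range if $\log\bK_h$ is continuous on
the compact interval $0\le h\|\calA\|\le\log2$. It suffices that $\bK_h$ have
no eigenvalue in $(-\infty,0]$ there~\cite[Chapter~1]{higham2008}. On this
interval $\|\bK_h-I\|\le\|D\|\le1$, so only zero must be excluded. If
$\bK_hv=0$ with $v\ne0$, then the nonzero function $e^{h\calA}v$ is orthogonal
to $v$. This gives $\|Dv\|>\|v\|$, a contradiction.

The remaining claims follow from two classical facts: $B_n=0$ for odd $n\ge3$,
and $B_n\ne0$ for even $n$~\cite[\S24.2]{dlmf}.
\end{proof}

\begin{remark}[Origin of the generating function]
The series $1/z-1/(e^z-1)$ used in~\cite[(5.14)]{dendukuri2026} equals
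$(1-b(z))/z$. Its coefficient of $z^r$ is $-B_{r+1}/(r+1)!$, in agreement with
\eqref{eq:chain}. Here the coefficient arises from the scalar composition in
\eqref{eq:scalar}, so no matrix products have to be collected.
\end{remark}

\subsection{The next coefficient at even depth}

The proof of Theorem~\ref{thm:bias} is complete. At even depth, however, the
displayed term in \eqref{eq:bias} is zero, and the theorem gives only an upper
bound. We obtain the missing coefficient by taking one more factor out of the
logarithm.

\begin{corollary}[Even-depth bias]\label{cor:even}
Under the hypotheses of Theorem~\ref{thm:bias}, let $r$ be even and set
\[
 \bW=(r+2)\bA_{JJ'}\bA_{J'J}\bA_{JJ}
 -\bA_{JJ}\bA_{JJ'}\bA_{J'J}
 -\bA_{JJ'}\bA_{J'J'}\bA_{J'J}.
\]
As $h\to0$,
\begin{equation}\label{eq:even}
 c_h-c=\frac{B_{r+2}}{(r+2)!}\,h^{r+2}\,\calR(\bA_{JJ}^r\bW)+O(h^{r+3}).
\end{equation}
The order equals $r+2$ precisely when $\calR(\bA_{JJ}^r\bW)\ne0$.
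\end{corollary}

\begin{proof}
Let $f$ and $u$ be as above, and write $\ell(w)=1-w\,m(w)$. We apply
\eqref{eq:move} to $m$ and obtain
\[
 \ell(PD)f=f-PD\,P\,m(D)f+O(h^{r+3})
 =P\ell(D)f+PD\,Q\,m(D)f+O(h^{r+3}).
\]
Differentiating $(e^z-1)b(z)=z$ gives $(e^z-1)(b+b')=1-b$, so
$m(D)=(b+b')(h\calA)$. The first line of \eqref{eq:chain} becomes
\[
 (\log\bK_h)f-h\calA f
 =-PD\,Q\,b(h\calA)f+(PD)^2Q\,(b+b')(h\calA)f+O(h^{r+4}).
\]
Let $\beta=B_{r+2}/(r+2)!$, which is nonzero. Since $B_{r+1}=0$, we have
$Q\,b(h\calA)f=\beta h^{r+2}Q\calA^{r+2}f+O(h^{r+3})$, and the coefficient of
$z^{r+1}$ in $b+b'$ is $(r+2)\beta$. By \eqref{eq:outside}, the right side is
\[
 \beta h^{r+3}\bigl[(r+2)(P\calA)^2Q\calA^{r+1}f-P\calA Q\calA^{r+2}f\bigr]
 +O(h^{r+4}).
\]
Using $Q\calA^{r+2}f=Q\calA(P+Q)\calA^{r+1}f$, we find that the bracket has row
$u\bA_{JJ}^r\bW$. Division by $h$ and application of $\calR$ give
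\eqref{eq:even}.
\end{proof}

\begin{remark}[Consistency between depths]
If the closure depth is in fact $r+1$, then $u\bA_{JJ}^r\bA_{JJ'}=0$ and only
the middle term of $\bW$ contributes. Formula~\eqref{eq:even} then reduces to
\eqref{eq:bias} at depth $r+1$. For $r=2$, both give
$\frac{1}{720}h^4\calR(\bA_{JJ}^3\bA_{JJ'}\bA_{J'J})$. This is the depth-three
term that Dendukuri and Petzold check numerically for reversible
dimerization~\cite[Section~6]{dendukuri2026}.
\end{remark}

% =============================================================================
\section{Discussion and Conclusions}
\label{sec:discussion}
% =============================================================================

The rate-bias theorem follows from Lemma~\ref{lem:move} and the three lines of
\eqref{eq:chain}. In each power $(PD)^n$ of the logarithm series, all but the
two leftmost projections can be deleted without changing the leading bias. The
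remaining series is a function of $\calA$ alone and sums to $b(h\calA)$.
Closure selects its term of degree $r+1$, and the outer factor $PD$ returns
that term to $\calF$. The calculation is the same at every depth.

Keeping a third projection gives Corollary~\ref{cor:even}. For $r=2$, it makes
explicit the fourth-order coefficient that must be nonzero for the $m^{-8/9}$
mean squared error rate, in the number $m$ of sampled pairs, derived
in~\cite[Section~6]{dendukuri2026}.

\paragraph{Future work}
The calculation in \eqref{eq:chain} involves only the Taylor coefficients of
$\bK_h$ through degree $r+2$. This suggests an extension to unbounded networks
under moment conditions that justify those coefficients. The range of $h$ and
the remainder constant would need new estimates, since the generator is then
unbounded.

\end{document}
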